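# Matching hidden Markov and permutation oracles for discrete sequences with long segments via model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distribution of $n$ independent letters from an alphabet of size $r$, when this distribution is constant on each of $k$ unknown segments. The loss is quadratic or Kullback–Leibler. The letter probabilities are bounded below by a known constant, and the segments have length at least $\log^3n$. We construct one estimator whose risk is at most $1+o(1)$ times that of each of two oracles, plus $o(k)$.

The first oracle knows the distribution and uses it to tune a hidden Markov smoother with at most $\log n$ states. It is matched for every fixed distribution once $k$ exceeds a power of $\log n$.

The second oracle knows the length and the letter probabilities of every segment, but not the order of the segments, over which risks are averaged. It is matched once $k$ exceeds $n^{(r+1)/(r+3)}$ times a power of $\log n$. No estimator can lower this exponent, which is $5/7$ for DNA. We make no claim of computational efficiency.

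**Keywords:** Change-points – Model selection – Compound decision – Hidden Markov models

## 1 Introduction

The composition of a DNA sequence varies from one region to the next, and two kinds of methods are used to describe this. The first postulates a random mechanism that produces the regions, such as a hidden Markov chain (Churchill [5]) or a product partition prior [3, 22], and computes a posterior mean. It profits from the resemblance between regions, but its justification rests on the mechanism.

The second treats the regions as fixed unknowns. Lebarbier and Nédélec [17] took this route, using the model selection theory of Birgé and Massart [4]. Their penalized estimators come within a logarithmic factor of the best histogram. Durot, Lebarbier and Tocquet [9] then showed that the minimax quadratic risk with $k\ge3$ segments has order $k\log(en/k)$. For real observations, optimal rates of estimation and localization are given in [10, 20].

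These risk bounds hold up to constant factors, and their benchmarks estimate each segment on its own. They do not tell us whether a procedure that assumes no mechanism can recover the whole gain of the procedures that assume one. This is the question we address.

We observe independent letters $Y_1,\dots,Y_n$ in $\{1,\dots,r\}$. The law $s_t$ of $Y_t$ is bounded away from zero and is constant on $k$ unknown segments, each of length at least $\log^3n$. We look for an estimator satisfying

$$\text{risk}\ \le\ (1+o(1))\times\text{risk of the oracle}\ +\ o(k).\tag{1.1}$$

The histogram built on the true partition has quadratic risk of order $k$, so the remainder is negligible next to it. We prove (1.1) for two oracles.

- The first chooses, knowing $s$, the best hidden Markov smoother with at most $\log n$ states. The sequence $s$ is fixed and need not resemble a path of a Markov chain. It suffices that $k$ exceed a power of $\log n$.
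- The second is given all the segments and lacks only their order, which is uniformly random. Here (1.1) is attainable for $k$ above $n^{(r+1)/(r+3)}$ and unattainable below, up to powers of $\log n$.

Statements like (1.1) belong to the compound decision theory of Robbins [18]. See [15] for normal means, and [14, 11, 13] for the oracle that knows the parameters up to order. In that theory the units being permuted are given, whereas here they are hidden. Yao [22] studied empirical Bayes estimation of step functions under a parametric prior. The universal denoiser of [21] competes with sliding-window rules, but it needs a known channel with finitely many inputs and measures its remainder on the scale $n$.

Smoothing distributions are estimated in [8] for a fixed, correctly specified, identifiable and mixing hidden Markov model. The recent paper [16] treats label recovery in slowly mixing Gaussian hidden Markov models. Results free of mixing conditions exist for coding and for predicting the next letter [7, 12]. To our knowledge, (1.1) was not known for either of our oracles.

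We select among smoothers by cross-validation, as was done for histograms in [1, 23], and we separate even from odd sites as in [17]. There are two obstacles.

First, a smoother uses $Y_t$ to estimate $s_t$, and there is no second letter at $t$ with which to validate it. Following [21], we regard the estimate at $t$ as a function of the letter at $t$. Its risk is then quadratic in $s_t$. We linearize it with one pilot estimate from the left and one from the right. As for doubly robust estimators [19], the bias is the product of the two errors, and one of them is small at every site of a long segment.

Second, a smoother may be sensitive to the removal of the validation letters. We replace these letters by artificial ones and hide their positions, which makes the perturbation of second order. This is the idea of sample amplification [2].

Section 2 gives the results and the procedure. Section 3 collects the tools. Section 4 proves a general selection inequality, and Section 5 proves the two theorems.

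## 2 Model selection procedure

### 2.1 Presentation of the model and of the contrasts

Fix $r\ge2$ and $0<\rho\le1/(2r)$, both known. The letters $c,C,C_0,C_1$ denote positive constants depending only on $r$ and $\rho$. We assume $n\ge3$ and put

$$\nu=\log n,\qquad\alpha=\frac{r+1}{r+3}.$$

Let $\mathcal P$ be the set of probability vectors on $\{1,\dots,r\}$ whose entries are all at least $\rho$. A *signal* is a sequence of elements of $\mathcal P$. We observe independent letters $Y_t\sim s_t$, where $s\in\mathcal P^n$. Euclidean norms are written $|p|$ for vectors and $\|s\|$ for signals.

The contrast $\gamma$ is either of the two used in [17]:

$$\gamma(p,y)=|p|^2-2p(y)\qquad\text{or}\qquad\gamma(p,y)=-\log p(y).$$

The divergence $d(p,p')=\sum_yp(y)[\gamma(p',y)-\gamma(p,y)]$ is then the squared distance or the Kullback–Leibler information. The loss and the risk are

$$l(s,u)=\sum_td(s_t,u_t),\qquad R(s,\hat s)=\mathbb E_s\,l(s,\hat s).$$

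A subscript $B$, as in $l_B$ or $\|\cdot\|_B$, restricts the sum to $t\in B$. Everything below holds for either contrast.

Partitions are always partitions into intervals. The effect of the short segments of a partition $m$ is measured by

$$\beta(m)=\nu^2\sum_{J\in m}\frac{\log(e|J|)}{|J|}.$$

### 2.2 The two oracles

**Hidden Markov smoothers.** Take $p_1,\dots,p_q\in\mathcal P$. Give each path $z\in\{1,\dots,q\}^\ell$ the weight

$$W(z)=g_-(z_1)\,\Pi(z_1,z_2)\cdots\Pi(z_{\ell-1},z_\ell)\,g_+(z_\ell),$$

where $g_-,\Pi,g_+$ are nonnegative and $W\not\equiv0$. The associated smoother maps a word $y$ of length $\ell$ to the signal

$$h_t(y)=\frac{\sum_zW(z)\big[\prod_ip_{z_i}(y_i)\big]\,p_{z_t}}{\sum_zW(z)\prod_ip_{z_i}(y_i)},\qquad1\le t\le\ell.\tag{2.1}$$

Let $\mathcal H_q(\ell)$ be the set of these maps. It contains the posterior mean of every hidden Markov model with at most $q$ states and emission laws in $\mathcal P$. The risk of the first oracle is

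$$R_q(s)=\inf_{h\in\mathcal H_q(n)}R(s,h).$$

**The permutation oracle.** A *list* is a family $x=(\ell_j,p_j)_{j\le k}$ of lengths $\ell_j\ge1$ and levels $p_j\in\mathcal P$, with $\sum_j\ell_j=n$. Putting its segments end to end in the order $\pi$ gives a signal $s^\pi$ and a partition $m^\pi$. We write $\beta(x)$ for $\beta(m^\pi)$, which does not depend on $\pi$. With $\pi$ uniformly distributed, set

$$\bar R(x,\hat s)=\mathbb E_\pi R(s^\pi,\hat s),\qquad R^*(x)=\inf_{\hat s}\bar R(x,\hat s).$$

The infimum is over all estimators, including those built with knowledge of $x$.

### 2.3 Model selection

#### 2.3.1 The main theorems

**Theorem 2.1.** *Let $1\le q\le n$ and $1/n\le\delta\le1/2$, and put $\lambda=\lceil\max(q,\nu,1/\delta)\rceil$. There is an estimator $\tilde s$, depending only on $n,r,\rho,q,\delta$ and the contrast, with the following two properties.*

1. *For every $s\in\mathcal P^n$ that is constant on the $k$ segments of a partition $m$,*
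$$R(s,\tilde s)\le(1+C\delta)R_q(s)+C\Big[\delta k+\frac{\beta(m)}\delta+\lambda^{21}\Big].$$

2. *For every list $x$ of $k$ segments,*
$$\bar R(x,\tilde s)\le(1+C\delta)R^*(x)+C\Big[\delta k+\frac{\beta(x)}\delta+\lambda^{14(r+1)}n^\alpha\Big].$$

There is no condition on the sizes of the jumps or on the ratios of the lengths. Now take $q=\lceil\nu\rceil$ and $\delta=\nu^{-1/2}$. If all lengths are at least $\nu^3$, then $\beta\le k\log(e\nu^3)/\nu$, and we obtain the following.

**Corollary 2.2.** *As $n\to\infty$, uniformly over signals and lists whose segments all have length at least $\log^3n$,*

$$R(s,\tilde s)\le(1+o(1))R_{\lceil\log n\rceil}(s)+o(k)\qquad\text{if }k\ge\log^{22}n,$$

$$\bar R(x,\tilde s)\le(1+o(1))R^*(x)+o(k)\qquad\text{if }k\ge n^\alpha\log^{14r+15}n.$$

The exponent $\alpha$ is the best possible.

**Theorem 2.3.** *Let $n$ and $k$ be powers of two, with $n\ge C$ and $2\le k\le n^\alpha/\log^8n$. For every estimator $\hat s$ there is a list $x$ of $k$ segments, all of length at least $3n/(4k)$, such that*

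$$\bar R(x,\hat s)\ge ck\qquad\text{and}\qquad R^*(x)\le\frac{Ck}{\log n}.$$

**Remark 1 (Bayes risks).** The bounds of Theorem 2.1 can be integrated against a prior on $\mathcal P^n$.

Suppose that, given the unordered list, all orders are equally likely. This holds for product partition priors whose cohesions and level distributions depend only on the lengths. The Bayes risk is then at least $\mathbb ER^*(x)$, so part 2 compares $\tilde s$ with the Bayes estimator of every such prior.

Likewise, part 1 compares $\tilde s$ with the Bayes estimator of every $q$-state hidden Markov model. If each state is left with probability at most $\omega$ per step, a sojourn has any given length with probability at most $\omega$. Hence $\mathbb E\beta\le\nu^2[1+2\omega\log^2(e/\omega)\,\mathbb Ek]$. Neither identifiability nor a spectral gap is needed.

**Remark 2 (short segments).** Some condition on the lengths is necessary. Take $k=n$ segments of length one. If all levels equal the uniform law $p_0$, then $R^*=0$. If the levels are $p_0\pm v$, with $v\ne0$ fixed and independent fair signs, then $Y$ has the same law as before. So an estimator with values in $\mathcal P^n$ and risk $o(n)$ in the first case has, in the second, the average risk of the constant $p_0$ up to $o(n)$. The rule $\mathbb E[s_t\mid Y_t]$ improves on this by a positive multiple of $n$.

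#### 2.3.2 The penalized criterion

A *block rule* $f$ consists of a partition of $\{1,\dots,n\}$ into blocks and, for each block $B$, a map from words on $B$ to $\mathcal P^B$. We are given a finite collection $\mathcal F$ of block rules, weights $L_f$ with $\sum_fe^{-L_f}\le1$, and an integer $K\ge1/\delta$.

**Pilots.** Let $\bar X_A$ be the vector of letter frequencies on a set $A$ of sites. For a site $t$, put $A_j=\{t-1,t-3,\dots,t-2j+1\}$, as long as these sites exist. Let $\hat\jmath\ge0$ be the largest integer for which some $p\in\mathcal P$ satisfies

$$|p-\bar X_{A_j}|\le\sqrt{3r\nu/j}\qquad\text{for all }1\le j\le\hat\jmath.$$

The left pilot $a_t$ is such a $p$, chosen by a fixed rule. The right pilot $b_t$ is defined in the same way from $t+1,t+3,\dots$ Both use only letters whose parity is opposite to that of $t$. The construction also applies to shorter words, with the same $\nu$.

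**Folds.** Give the sites independent uniform labels in $\{1,\dots,K\}$. A fold is the set of sites with a given parity and a given label, so there are $2K$ folds. For a fold $T$, let $Y^T$ be obtained from $Y$ by replacing each $Y_t$, $t\in T$, by an independent draw from $a_t$. For $t\in T$ and a letter $y$, put

$$\varphi_t^f(y)=f_t\big(Y^T\text{ with its }t\text{-th letter set to }y\big).$$

**Selection.** Define

$$\operatorname{crit}_T(f)=\sum_{t\in T}\Big[\sum_ya_t(y)\gamma(\varphi_t^f(y),Y_t)+\sum_zb_t(z)\gamma(\varphi_t^f(Y_t),z)-\sum_{y,z}a_t(y)b_t(z)\gamma(\varphi_t^f(y),z)\Big].$$

Let $\hat f_T$ minimize $\operatorname{crit}_T(f)+C_1L_f/\delta$ over $\mathcal F$, where $C_1$ is the constant in (4.1). The estimator is

$$\tilde s_t=\varphi_t^{\hat f_T}(Y_t),\qquad t\in T.$$

It is randomized. By convexity, its conditional expectation given $Y$ is a nonrandomized estimator whose risk is no larger.

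**Proposition 2.4.** *Let $s\in\mathcal P^n$ be constant on the segments of $m$. Let $f\in\mathcal F$, $u\in\mathcal P^n$, $w\ge1$ and $0<\kappa\le1$, with $w\nu^2/K^2\le\kappa^2$. Suppose that every block $B$ of $f$ meets at most $w$ segments of $m$ and satisfies $\|s-u\|_B^2\le\kappa^2$. Put $V_B=\mathbb E_u[l_B(u,f)^2]$. Then*

$$R(s,\tilde s)\le(1+C\delta)R(u,f)+C\kappa\sum_B\sqrt{V_B}+\frac C\delta\Big[K(L_f+1)+\beta(m)+\|s-u\|^2\Big].$$

No regularity is required of the rules. With blocks of $w$ segments, and ignoring logarithms, the second term will be $k\sqrt w/K$, while describing the blocks will cost $kK/w$. Both are $o(k)$ when $\sqrt w\ll K\ll w$.

#### 2.3.3 Choice of the collection and of the weights

For Theorem 2.1 we take

$$K=\lambda^{15},\qquad w=\lambda^{22},\qquad\kappa=\lambda^{-3},\qquad\mathcal F=\mathcal F_1\cup\mathcal F_2.$$

Note that $w\nu^2/K^2\le\kappa^2$ and $\lambda\le n$.

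**The collection $\mathcal F_1$.** Lemma 3.4 provides a finite set $\mathcal H'_q(\ell)$ that approximates $\mathcal H_q(\ell)$. A rule of $\mathcal F_1$ is specified by a partition into blocks and an element $h^B\in\mathcal H'_q(|B|)$ for each block. On a word $y$ on $B$, it returns the minimizer of $v\mapsto l_B(v,h^B(y))$ over

$$\mathcal C_B(y)=\{v\in\mathcal P^B:\ \|v-a(y)\|_B^2\le C_0w\nu^2\}.\tag{2.2}$$

Here $a(y)$ is the left pilot computed from $y$ alone, and $C_0$ is the constant of Lemma 3.3.

**The collection $\mathcal F_2$.** For each $\ell$, fix a net $\mathcal N_\ell\subset\mathcal P$ of mesh $\lambda^{-14}\ell^{-1/2}$ and cardinality at most $C(\lambda^{14}\sqrt\ell)^{r-1}$. A *rounded list* is a list, considered up to order, with $p_j\in\mathcal N_{\ell_j}$ for all $j$.

At most $n^\alpha$ segments of a list are longer than $n^{2/(r+3)}$. For the shorter segments there are at most $C\lambda^{14(r-1)}n^\alpha$ possible rounded pairs $(\ell,p)$. A rounded list therefore contains at most

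$$D=C\lambda^{14(r-1)}n^\alpha$$

distinct pairs. Recording these pairs with their multiplicities shows that there are at most $e^{CD\nu}$ rounded lists. This count is the source of the exponent $\alpha$. It is analogous to the count of renewal types in [7].

Given a rounded list of $k$ segments, put them in a uniformly random order. Cut the result into $N=\lceil k/w\rceil$ consecutive groups $\theta_1,\dots,\theta_N$ of $w$ segments, the last possibly smaller. Inside losses and expectations, $\theta_b$ stands for the signal that the group spells. Let $Q_b$ be the joint law of $\theta_b$ and of a word $y_b$ drawn from this signal, and put

$$\hat\theta_b(y)=\mathbb E_{Q_b}[\theta_b\mid y_b=y].$$

For a word of impossible length, any fixed signal of that length is used. A rule of $\mathcal F_2$ is specified by a rounded list and a partition into $N$ blocks. It applies $\hat\theta_b$ to the $b$-th block.

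**The weights.** There are at most $n^N$ partitions into $N$ blocks, and $\sum_{N\ge1}n^N(2n)^{-N}=1$. By Lemma 3.4 and the count above, we can choose weights with $\sum_fe^{-L_f}\le1$ such that a rule with $N$ blocks has

$$L_f+1\le CNq^4\nu\quad(f\in\mathcal F_1),\qquad L_f+1\le C(N+D)\nu\quad(f\in\mathcal F_2).\tag{2.3}$$

## 3 Glossary

### 3.1 Two classical inequalities

Let $U_t$ be independent variables, with $U_t$ in an interval of length $c_t$. Hoeffding's inequality states that

$$P\Big(\Big|\sum_t(U_t-\mathbb EU_t)\Big|>\sqrt{\tfrac x2\textstyle\sum_tc_t^2}\Big)\le2e^{-x}.\tag{3.1}$$

For probabilities $P,Q$ on a finite set and a function $U$, the entropy inequality states that

$$\mathbb E_PU\le\mathrm{KL}(P,Q)+\log\mathbb E_Qe^U.\tag{3.2}$$

### 3.2 Bounds for the loss

For $p,p'\in\mathcal P$, Pinsker's inequality and the bound of $\mathrm{KL}$ by $\chi^2$ give

$$|p-p'|^2\le d(p,p')\le|p-p'|^2/\rho.\tag{3.3}$$

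Also $|\gamma(p,y)-\gamma(p',y)|\le C|p-p'|$. The definition of $d$ gives the identity

$$d(p,p'')=d(p,p')+d(p',p'')+\sum_y(p-p')(y)\,[\gamma(p'',y)-\gamma(p',y)].\tag{3.4}$$

**Lemma 3.1.** *Consider signals of a common length.*

1. *For $0<\delta\le1$, we have $l(s,v)\le(1+\delta)l(u,v)+C\|s-u\|^2/\delta$.*
2. *If $\theta$ is a random signal with mean $\hat\theta$, then $\mathbb E\,l(\theta,v)=\mathbb E\,l(\theta,\hat\theta)+l(\hat\theta,v)$.*
3. *If $v^*$ minimizes $l(\cdot,v)$ over a compact convex set of signals containing $s$, then $l(s,v^*)\le l(s,v)$.*

*Proof.* Sum (3.4) over the sites. In part 1, the cross term is at most $C\|s-u\|\,\|u-v\|$, and (3.3) concludes. In part 2, it has mean zero. In part 3, it is the derivative of $l(\cdot,v)$ at $v^*$ in the direction $s-v^*$, which is nonnegative. □

In particular, Bayes estimators are posterior means, and they take their values in $\mathcal P^n$.

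**Lemma 3.2.** *Let $\theta$ be a random signal with mean $\hat\theta$, and put $\Lambda=l(\theta,\hat\theta)$. For every signal $v$ and every $\tau>0$,*

$$\mathbb Ee^{-\tau l(\theta,v)}\le1-\tau\,\mathbb E\Lambda+C\tau^2\,\mathbb E\Lambda^2.$$

*Proof.* Put $\eta=l(\hat\theta,v)$. By (3.3),

$$\rho\eta/2-\Lambda\le l(\theta,v)\le2(\Lambda+\eta)/\rho.$$

Suppose first that $\tau\eta\le\rho^2/4$. The inequality $e^{-x}\le1-x+x^2/2$ and Lemma 3.1 bound the expectation by

$$1-\tau(\mathbb E\Lambda+\eta)+4\tau^2(\mathbb E\Lambda^2+\eta^2)/\rho^2,$$

and the two terms in $\eta$ have a nonpositive sum.

Otherwise, put $x=\tau\Lambda$ and $x_0=\rho^3/24$, so that $\tau l(\theta,v)\ge3x_0-x$. If $x\le x_0$, then $e^{-\tau l(\theta,v)}\le e^{-2x}\le1-x$. If $x>x_0$, then $e^{-\tau l(\theta,v)}\le1\le1-x+x^2/x_0$. Taking expectations concludes. □

### 3.3 Accuracy of the pilots

**Lemma 3.3.** *Let a word of length at most $n$ be drawn from a signal $s$ that is constant on the segments of $m$. With probability at least $1-2rn^{-4}$, every set $A$ of consecutive sites of one parity satisfies*

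$$|\bar X_A-\mathbb E\bar X_A|\le\sqrt{3r\nu/|A|}.\tag{3.5}$$

*In that case, for every $J\in m$,*

$$\sum_{t\in J}|a_t-s_t|^2\le C_0\nu^2,\qquad\sum_{t\in J}|a_t-s_t|^2|b_t-s_t|^2\le C\nu^2\frac{\log(e|J|)}{|J|}.$$

*The sums over even $t$ require (3.5) only for sets of odd sites, and conversely.*

*Proof.* Apply (3.1) with $x=6\nu$ to each letter and each of the at most $n^2$ sets. This gives (3.5).

Let $t$ be the $i$-th site of $J$. The sets $A_j$ with $j\le\lfloor i/2\rfloor$ lie in $J$, so $s_t$ satisfies the corresponding constraints and $\hat\jmath\ge\lfloor i/2\rfloor$. The triangle inequality gives $|a_t-s_t|^2\le C\nu/i$, a bound that is trivial for $i=1$. Likewise $|b_t-s_t|^2\le C\nu/(|J|+1-i)$. It remains to sum over $i$. □

### 3.4 Approximation of the smoothers

**Lemma 3.4.** *For $\ell,q\le n$, there is a subset $\mathcal H'_q(\ell)\subset\mathcal H_q(\ell)$ of cardinality at most $e^{Cq^4\nu}$ with the following property. For every $h\in\mathcal H_q(\ell)$, some $h'\in\mathcal H'_q(\ell)$ satisfies $|h_t(y)-h'_t(y)|\le C/n$ for all $t$ and $y$.*

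*Proof.* By continuity we may assume that $g_-,\Pi,g_+$ are positive. Round the emission laws to a net of $\mathcal P$ of mesh $n^{-2}$. This leaves $e^{Cq\nu}$ choices and multiplies the likelihood of each path by a factor between $e^{-C/n}$ and $e^{C/n}$.

Each quantity $\log[W(z)/W(z')]$ is a linear form in the $q'=q^2+2q$ logarithms of the entries of $g_-,\Pi,g_+$. Its coefficients are integers in $[-n,n]$. Put $M=\lceil n\log(q/\rho)+\nu\rceil$. Call two parameter vectors equivalent if every such form compares in the same way with every multiple of $1/n$ in $[-M,M]$. The classes are the faces of an arrangement of $H\le n^{Cq'}$ hyperplanes in $\mathbb R^{q'}$. There are at most $(2H+1)^{q'}\le e^{Cq^4\nu}$ of them. Keep one vector from each class.

Two equivalent vectors have a common heaviest path $z^*$. For each $z$, their two values of $\log[W(z)/W(z^*)]$ either are both below $-M$ or differ by at most $1/n$. Whatever the word, paths of the first kind have total posterior mass at most $q^n\rho^{-n}e^{-M}\le1/n$. The two posteriors are therefore within $C/n$ in total variation, and (2.1) concludes. □

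## 4 Proof of the selection inequality

This section proves Proposition 2.4.

### 4.1 Selection on one fold

Fix a fold $T$. Condition on the labels, on the letters outside $T$ and on $Y^T$. Then $a_t$, $b_t$ and $\varphi_t^f$ are fixed for $t\in T$, and the $Y_t$, $t\in T$, are independent with laws $s_t$.

For $f\in\mathcal F$ and $t\in T$, define the matrix

$$M_t(y,z)=\gamma(\varphi_t^f(y),z)-\gamma(s_t,z).$$

Let $X_t$ be the indicator vector of $Y_t$, and put

$$\zeta_t=a_t^\top M_tX_t+X_t^\top M_tb_t-a_t^\top M_tb_t,\qquad Z_t=d(s_t,\varphi_t^f(Y_t)).$$

Write $\zeta(f)$ and $Z(f)$ for their sums over $T$. The difference $\operatorname{crit}_T(f)-\zeta(f)=\sum_{t\in T}\gamma(s_t,Y_t)$ does not depend on $f$.

Put $g_t=\mathbb EZ_t=s_t^\top M_ts_t$. The key identity is

$$\mathbb E[Z_t-\zeta_t]=(s_t-a_t)^\top M_t(s_t-b_t).$$

Since $s_t\ge\rho$, we have $d(s_t,\varphi_t^f(y))\le g_t/\rho$ for every $y$. By (3.3) and the Lipschitz property of $\gamma$, the entries of $M_t$ are at most $C\sqrt{g_t}$ in absolute value. As $d$ is bounded on $\mathcal P^2$, it follows that

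$$|\zeta_t|+Z_t\le C\sqrt{g_t},\qquad|\mathbb E[Z_t-\zeta_t]|\le C\sqrt{g_t}\,|a_t-s_t|\,|b_t-s_t|.$$

Put $G=\sum_{t\in T}g_t$ and $E_T=\sum_{t\in T}|a_t-s_t|^2|b_t-s_t|^2$. By (3.1) and the Cauchy–Schwarz inequality, with probability at least $1-4e^{-x}$,

$$|Z(f)-G|\le C\sqrt{Gx},\qquad|Z(f)-\zeta(f)|\le C\sqrt{G(x+E_T)}.$$

The first bound implies $G\le2Z(f)+Cx$. Take $x=L_f+\xi$ and sum the exceptional probabilities over $f$. With probability at least $1-4e^{-\xi}$, all $f\in\mathcal F$ satisfy

$$|Z(f)-\zeta(f)|\le\delta Z(f)+\frac{C_1}\delta(L_f+\xi+E_T).\tag{4.1}$$

On this event, the definition of $\hat f_T$ gives

$$(1-\delta)Z(\hat f_T)\le(1+\delta)Z(f)+\frac{2C_1}\delta(L_f+\xi+E_T).$$

Integrate in $\xi$, remove the conditioning, and sum over the $2K$ folds. Lemma 3.3 gives $\sum_T\mathbb EE_T\le C(\beta(m)+1)$. Therefore

$$R(s,\tilde s)\le(1+4\delta)\sum_T\mathbb E\sum_{t\in T}d(s_t,\varphi_t^f(Y_t))+\frac C\delta\big[K(L_f+1)+\beta(m)\big].\tag{4.2}$$

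### 4.2 Effect of the artificial letters

Let $S$ be the contribution of the even folds to the double sum in (4.2). The odd folds are treated symmetrically. Fix one even fold $T$. By symmetry of the labels,

$$S=K\sum_{t\text{ even}}\mathbb E\big[\mathbb 1_{\{t\in T\}}\,\psi_t(Y^T)\big],$$

where $\psi_t(y)$ is the mean of $d(s_t,f_t(y))$ when the $t$-th letter of $y$ is redrawn from $s_t$. In particular, $\psi_t(y)$ does not depend on $y_t$.

Given the odd letters, the pairs $(\mathbb 1_{\{t\in T\}},Y_t^T)$, $t$ even, are independent. The indicator has mean $1/K$, and $Y_t^T$ has law

$$s'_t=(1-1/K)s_t+a_t/K\ \ge\ (1-1/K)s_t.$$

It follows that

$$S=\sum_{t\text{ even}}\mathbb E\psi_t(Y^T)\le\frac1{1-1/K}\,\mathbb E\sum_{t\text{ even}}d(s_t,f_t(Y^T)).$$

For a block $B$, put $\Lambda_B(y)=\sum_{t\in B,\ t\text{ even}}d(u_t,f_t(y))$, which depends only on the letters in $B$. Since $K\ge1/\delta$, Lemma 3.1 gives

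$$S\le(1+C\delta)\sum_B\mathbb E\Lambda_B(Y^T)+C\|s-u\|^2/\delta.\tag{4.3}$$

For the rest of the argument, replace $a_t$ by $s_t$ at every even site whenever (3.5) fails for some set of odd sites. This changes the sum in (4.3) by at most $Cn\cdot n^{-4}$. Put $s'_t=s_t$ for odd $t$. By Lemma 3.3, for all values of the odd letters we now have

$$\|s'-u\|_B^2\le2\|s-u\|_B^2+2C_0w\nu^2/K^2\le C\kappa^2.$$

Consider the letters of $Y^T$ that are odd or lie in $B$. Let $Q$ be the law under which they are independent, drawn from $u$ inside $B$ and from $s$ outside $B$. Their actual law has density

$$\Phi=\prod_{t\in B}s'_t(y_t)/u_t(y_t)$$

with respect to $Q$. Integrating first the even letters and then the odd ones, we get

$$\mathbb E_Q\Phi^2\le e^{C\kappa^2},\qquad\text{hence}\qquad\mathbb E_Q(\Phi-1)^2\le C\kappa^2.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\Lambda_B(Y^T)=\mathbb E_u\Lambda_B+\mathbb E_Q[(\Phi-1)\Lambda_B]\le\mathbb E_u\Lambda_B+C\kappa\sqrt{V_B}.$$

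Insert this in (4.3) and add the odd folds. The terms $\mathbb E_u\Lambda_B$ of the two parities add up to $R(u,f)$, and (4.2) gives the proposition. □

## 5 Proofs of the theorems

With $N=\lceil k/w\rceil$ we have $Nw\le k+w$. The choices of Section 2.3.3 therefore give

$$\kappa Nw\nu^2\le\lambda^{21}N=Nw/\lambda\le\delta k+\lambda^{21}.\tag{5.1}$$

### 5.1 Risk bound against hidden Markov smoothers

Fix $s$, $m$ and $h\in\mathcal H_q(n)$. Group the segments of $m$ into $N$ consecutive blocks of at most $w$ segments.

Let $B$ be a block, and fix the letters outside $B$. In (2.1), the sums over the states outside $B$ can be absorbed into $g_-$ and $g_+$. The restriction of $h$ to $B$ is thus an element of $\mathcal H_q(|B|)$, determined by the outside letters. These letters are independent of those in $B$. Hence one of their values gives an element whose risk on $B$ is at most $\mathbb E_sl_B(s,h)$.

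Replace this element by its approximation $h^B\in\mathcal H'_q(|B|)$, at a cost of at most $C|B|/n$. Let $f\in\mathcal F_1$ be the rule specified by these $h^B$.

By Lemma 3.3, the set (2.2) contains the restriction of $s$ to $B$, except with probability $Cn^{-4}$. When it does, Lemma 3.1 and (3.3) give

$$l_B(s,f)\le l_B(s,h^B),\qquad l_B(s,f)\le Cw\nu^2.$$

The loss is always at most $Cn$. Consequently $R(s,f)\le R(s,h)+C$ and $\mathbb E_s[l_B(s,f)^2]\le C(w\nu^2)^2$.

Apply Proposition 2.4 with $u=s$. By (2.3), $K(L_f+1)/\delta\le C\lambda^{21}N$. Inequality (5.1) then yields

$$R(s,\tilde s)\le(1+C\delta)R(s,h)+C\big[\delta k+\beta(m)/\delta+\lambda^{21}\big].$$

Taking the infimum over $h$ proves part 1 of Theorem 2.1. □

### 5.2 Risk bound against the permutation oracle

Fix a list $x$, and round each $p_j$ to a nearest point of $\mathcal N_{\ell_j}$. Let $u^\pi$ be the rounded signal in the order $\pi$. Each segment contributes at most $\lambda^{-28}$ to $\|s^\pi-u^\pi\|^2$.

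Use the notation $\theta_b,Q_b,\hat\theta_b$ of Section 2.3.3 for this rounded list, and put

$$\Lambda_b=l(\theta_b,\hat\theta_b(y_b)),\qquad R_0=\sum_{b=1}^N\mathbb E_{Q_b}\Lambda_b.$$

Thus $R_0$ is the risk of an oracle that is told where the groups begin and treats them separately. We compare $\tilde s$ with $R_0$, and then $R_0$ with $R^*(x)$.

#### 5.2.1 The estimator attains $R_0$

Let $a(y_b)$ be the left pilot computed from $y_b$. By (3.3), the inequalities of Minkowski and Jensen, and Lemma 3.3,

$$\mathbb E_{Q_b}\Lambda_b^2\le\rho^{-2}\,\mathbb E\|\theta_b-\hat\theta_b\|^4\le16\rho^{-2}\,\mathbb E\|\theta_b-a(y_b)\|^4\le C(w\nu^2)^2.\tag{5.2}$$

For each $\pi$, let $f^\pi\in\mathcal F_2$ be specified by the rounded list and by the blocks that the $N$ groups occupy. Each block satisfies $\|s^\pi-u^\pi\|_B^2\le w\lambda^{-28}=\kappa^2$. So Proposition 2.4 applies to $(s^\pi,u^\pi,f^\pi)$.

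Average its conclusion over $\pi$. We have $\mathbb E_\pi R(u^\pi,f^\pi)=R_0$. By (5.2) and Jensen's inequality, $\mathbb E_\pi\sum_B\sqrt{V_B}\le CNw\nu^2$. By (2.3), $K(L_{f^\pi}+1)/\delta\le C\lambda^{17}(N+D)$. With (5.1), we obtain

$$\bar R(x,\tilde s)\le(1+C\delta)R_0+C\big[\delta k+\beta(x)/\delta+\lambda^{21}+\lambda^{17}D\big].\tag{5.3}$$

#### 5.2.2 The permutation oracle gains little over $R_0$

Let $P$ be the joint law of $(\theta_b,y_b)_{b\le N}$ in the actual experiment. That is, $\pi$ is uniform, $Y$ is drawn from $s^\pi$, $\theta_b$ is the $b$-th rounded group, and $y_b$ is the corresponding portion of $Y$. Let $Q=\bigotimes_bQ_b$. We claim that

$$\mathrm{KL}(P,Q)\le D\log(k+1)+k\lambda^{-28}/\rho.\tag{5.4}$$

We use the chain rule. The first contribution is the divergence of the law of $(\theta_b)_b$ from the product of its marginals. This is at most its divergence from any other product law. Take the law of $k$ independent draws from the empirical distribution $\mu$ of the rounded list. Under $P$, the sequence of rounded segments is uniform on the set of sequences of type $\mu$. This set has $\mu^{\otimes k}$-probability at least $(k+1)^{-D}$ [6, Theorem 11.1.4]. This gives the first term of (5.4).

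Given $(\theta_b)_b$, the letters are drawn from $u^\pi$ under $Q$. Under $P$ they follow a mixture over signals at squared distance at most $k\lambda^{-28}$ from $u^\pi$. Convexity and (3.3) give the second term.

Let $\hat s$ be the posterior mean that attains $R^*(x)$. Given words $y_1,\dots,y_N$ of total length $n$, apply $\hat s$ to their concatenation and call $v_b$ the $b$-th portion of the result. If the total length is not $n$, let $v_b$ be any fixed signal with the length of $y_b$. Put $U=\sum_bl(\theta_b,v_b)$. By Lemma 3.1,

$$\mathbb E_PU\le(1+\delta)R^*(x)+Ck\lambda^{-28}/\delta.\tag{5.5}$$

Under $Q$, given all the words, the $v_b$ are fixed and the $\theta_b$ are independent with means $\hat\theta_b(y_b)$. Apply Lemma 3.2 to each $\theta_b$, and then use the independence of the words. With (5.2), this gives

$$\mathbb E_Qe^{-\tau U}\le\prod_b\big(1-\tau\,\mathbb E_{Q_b}\Lambda_b+C\tau^2\,\mathbb E_{Q_b}\Lambda_b^2\big)\le\exp\big(-\tau R_0+C\tau^2Nw^2\nu^4\big).$$

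The entropy inequality (3.2), applied to $-\tau U$, yields

$$R_0\le\mathbb E_PU+\mathrm{KL}(P,Q)/\tau+C\tau Nw^2\nu^4.$$

Take $\tau=\lambda^{-27}$, so that $\tau Nw^2\nu^4\le Nw/\lambda$. From (5.1), (5.4) and (5.5),

$$R_0\le(1+\delta)R^*(x)+C\big[\delta k+\lambda^{21}+\lambda^{28}D\big].$$

Since $\lambda^{28}D=C\lambda^{14(r+1)}n^\alpha$, combining this with (5.3) proves part 2 of Theorem 2.1. □

### 5.3 Lower bound

We construct lists in which each segment can be recognized from its length and its approximate level. The oracle then reads off the exact level, which any other procedure has to estimate. Throughout, $n$ is large enough.

**The lengths.** Put $\bar\ell=n/k\ge n^{2/(r+3)}\nu^8$. Let $\Delta$ be the power of two in $[\nu^8,2\nu^8)$. Then $I=\bar\ell/(4\Delta)$ is an integer. For $1\le i\le k/2$, give segments $2i-1$ and $2i$ the lengths

$$\bar\ell\pm\Delta\,(1+(i\bmod I)).$$

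These are multiples of $\Delta$ in $[3\bar\ell/4,5\bar\ell/4]$, and they sum to $n$. The number of segments of any one length is at most

$$\lceil2k\Delta/\bar\ell\rceil\le1+4n^{(r-1)/(r+3)}\nu^{-8}.\tag{5.6}$$

**The levels.** Put $G=\lceil\nu^3\rceil$ and $\eta=c/G$. For $c$ small, the probability vectors with all entries at least $3/(4r)$ contain $G$ balls of radius $\eta$ at mutual distance at least $\eta$. In each ball, fix a maximal set of points at mutual distance at least $\nu/\sqrt{\bar\ell}$. Its cardinality is at least

$$c\big(\sqrt{\bar\ell}/\nu^4\big)^{r-1}\ge c\,n^{(r-1)/(r+3)},$$

which exceeds (5.6). So we can assign to segment $j$ one of the points $p_j$ of ball number $j\bmod G$, in such a way that segments of equal length receive distinct points.

Fix a vector $v$ with zero sum and $|v|^2=\rho/10$. For $\varepsilon\in\{-1,1\}^k$, let $x^\varepsilon$ be the list with the above lengths and with levels $p_j+\varepsilon_jv/\sqrt{\bar\ell}$. These levels belong to $\mathcal P$.

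**Every estimator has risk at least $ck$.** We use Assouad's argument. Fix the order $\pi$ and all signs except $\varepsilon_j$. The two possible laws of $Y$ have Kullback–Leibler information at most $5|v|^2/\rho=1/2$, hence total variation distance at most $1/2$. The two signals differ on segment $j$ by a squared norm of at least $3|v|^2$.

Any estimator therefore has an average quadratic risk of at least $3|v|^2/8$ on this segment. The same holds for the Kullback–Leibler risk, which is larger. Summing over $j$ and averaging over $\pi$ and $\varepsilon$, we find $\varepsilon$ such that $\bar R(x^\varepsilon,\hat s)\ge ck$.

**The oracle has risk at most $Ck/\nu$.** Knowing $x^\varepsilon$, proceed as follows.

1. Cut the sequence into cells of length $\Delta$. Declare a change between adjacent cells whose frequency vectors differ by more than $\eta/2$. The declared changes divide the sequence into pieces.
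2. On a piece whose length appears in the list, return the listed level of that length which is closest to the observed frequencies.
3. On any other piece, return the pilot $a_t$.

Suppose that (3.5) holds. Combining the two parities, the frequencies on every interval $A$ are within $C\sqrt{\nu/|A|}$ of their mean. Each cell lies in one segment, and its error is at most $C\nu^{-7/2}=o(\eta)$. So no false change is declared, and every change between segments from different balls is declared.

A piece made of several segments has length at least $3\bar\ell/2$, so it falls under step 3. On a piece made of one segment, the frequency error is at most $C\sqrt{\nu/\bar\ell}$, while the listed levels of that length are at least $\nu/(2\sqrt{\bar\ell})$ apart. Step 2 then returns the exact level, and the loss on the piece is zero.

By Lemma 3.3, each remaining segment costs at most $C\nu^2$. Each of them is adjacent to a segment from the same ball. Under a uniform order, the expected number of such adjacent pairs is at most $\lceil k/G\rceil-1\le k/G$. Therefore

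$$R^*(x^\varepsilon)\le C\nu^2k/G+Cn\cdot n^{-4}\le Ck/\nu.$$

This proves Theorem 2.3. □

## 6 Conclusion

For long segments and letter probabilities bounded away from zero, the gain offered by hidden Markov models is available without assuming that such a model is true. Once the number of segments exceeds a power of $\log n$, model selection attains the risk of the best smoother with at most $\log n$ states, with leading constant one and remainder $o(k)$. Beyond $n^{(r+1)/(r+3)}$ segments, up to logarithms, even knowing every segment in advance is worth nothing at this precision when the order is random. Below that threshold, this knowledge can reduce the risk by an unbounded factor.

These results concern what is statistically possible. The powers of $\log n$ are large and have not been optimized. The collection $\mathcal F$ is too large to be searched in practice, and $\tilde s$ estimates the distribution without returning a single partition. We have not determined the exact order of the excess risk above the threshold.
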